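# Protected Privacy in One Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency that searches a social network for a few individuals can expose the contacts of many others. Kearns, Roth, Wu and Yaroslavtsev introduced a model of this problem, with a search algorithm that recovers $k$ connected groups of targets at privacy cost $(k-1)\varepsilon$ to everyone else. We prove their theorem directly from the definitions, by one translation of the algorithm's noise. The proof uses no composition theorem and no prior result about private mechanisms, and it needs only half the noise in their formal specification. We also show that three claims printed alongside the theorem need correction, and we prove corrected versions.

## 1 Introduction

Acting on network data reveals something about that data. Suppose a health agency traces an infection from one patient to a second who has never met the first. An observer may infer that the two have a contact in common, and may be able to guess who it is. The contact loses privacy without ever being named.

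Kearns, Roth, Wu and Yaroslavtsev [10] study this tension by dividing the population into *targeted* individuals, who may be identified, and *protected* individuals, whose contacts must stay private. Their main theorem says that a noisy graph search pays for privacy only when it moves from one connected group of targets to another.

Their proof rests on seven lemmas. Two analyze the stages of the search, and one reduces protected privacy to ordinary differential privacy. The other four are post-processing, composition, the Laplace mechanism, and a form of Report Noisy Max that releases the winning score.[^1] Standard tools give a shorter route, using the form of Report Noisy Max that releases only the winner's identity. That route still proves a guarantee for each stage and then composes them, while keeping track of the private set of examined vertices that passes between stages.

Our proof treats the whole run at once and has two elements:

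1. The output is determined by the first target found in each group. Any given sequence of such targets is described by linear inequalities in the noise, in which the scores of protected vertices do not appear.
2. One fixed translation carries the solutions for a network into the solutions for its neighbor. The length of this translation, divided by the noise scale, bounds the privacy cost.

Writing $\Delta$ for the sensitivity of the statistic that guides the search, we obtain the following:

1. **The main theorem of [10]**, for every statistic, every $k$ and $\varepsilon$, and every noise scale $b\ge 2\Delta/\varepsilon$. This includes the scale $4\Delta/\varepsilon$ in the appendix of [10], to which the theorem defers for the details of the algorithm. Appendix A below is the entire proof.
2. **Counterexamples to three accompanying claims.** The smaller scale $\Delta/\varepsilon$ quoted in the body of [10] does not suffice. The variant that halts early does not have its stated guarantee. The $(\varepsilon,\delta)$ refinement fails for large $k$.
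3. **Corrected versions** of the halting variant and the refinement, obtained from the same translation (Appendix B).

The device of raising the winner's noise is not ours. It underlies the analysis of Report Noisy Max by Dwork and Roth [6], and appears as an explicit shift in Barthe et al. [1] and Wang et al. [12].[^2] Our contribution is to describe the search so that one application of this device proves the theorem. We know of no published proof of the theorem other than that of its authors.

[^1]: This form (Lemma 6 of [10]) is now known to be incorrect; see Ding et al. [3] and the earlier remark of Hsu [9]. All our statements about [10] concern the arXiv version of June 2015. We have not compared it with the journal version.

[^2]: The general method is known as randomness alignment; see Zhang and Kifer [13] and Ding et al. [4]. Our map is a constant translation, so their general theorems are not needed.

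## 2 Preliminaries

We work in the model of [10], which adapts differential privacy [5]. A finite set $V$ of labeled vertices is partitioned into targets $\mathcal T$ and protected vertices $\mathcal P$. An algorithm receives a network $G$ on $V$ and a seed $s\in\mathcal T$. It learns the status of another vertex by *examining* it, and it outputs an ordered list of targets.

**Definition 1 (Protected Differential Privacy [10]).** Write $G\sim G'$ if the two networks differ only in edges incident to one vertex of $\mathcal P$. An algorithm $\mathcal A$ satisfies $(\varepsilon,\delta)$-*protected differential privacy* if, for every partition, all $G\sim G'$ and every set $O$ of outputs,
$$\Pr[\mathcal A(G)\in O]\le e^{\varepsilon}\Pr[\mathcal A(G')\in O]+\delta .$$
We omit $\delta$ when it is zero.

The Laplace distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$.

## 3 Algorithmic Framework

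A *statistic of proximity* (SoP) is any real-valued function $f(G,v,S)$ of a network, a vertex and a set $S\subseteq\mathcal T$. Its *targeted sensitivity* is
$$\Delta=\max_{G\sim G',\ t\in\mathcal T,\ S\subseteq\mathcal T}|f(G,t,S)-f(G',t,S)|.$$
For example, $\mathsf{CN}(G,v,S)$ counts the neighbors of $v$ that are adjacent to $S$. It has $\Delta\le1$, because for a target $v$ only the rewired vertex can enter or leave the count.

The algorithm $\mathsf{PTarget}$ maintains the list $S$ of targets found so far, starting from $S=(s)$. Each target is appended when it is examined, and the final list is the output. There are $k$ rounds, and the *initial vertex* of the first is $s$. A round has two stages.

1. *Statistic-First Search.* The candidates are the unexamined vertices adjacent to $S$. While there is a candidate, examine one with the most neighbors in $S$.[^3]
2. *Search for a New Component* (omitted in round $k$). Every unexamined vertex $v$ is a candidate, with score $f(G,v,S)$ plus fresh, independent $\mathrm{Lap}(b)$ noise. Examine the candidates in decreasing order of score until a target appears. That target is the next initial vertex. If none appears, stop.

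Ties are broken by vertex label.

[^3]: This is the priority in Algorithm 1 of [10], which makes precise the informal description in the body of that paper.

**Theorem 1.** *Let $k\ge1$ and $\varepsilon>0$, let $f$ be any SoP, and let $b\ge2\Delta/\varepsilon$. Then $\mathsf{PTarget}$ recovers $k$ connected components of the subgraph induced by $\mathcal T$ (all of them, if there are fewer), and it satisfies $(k-1)\varepsilon$-protected differential privacy.*

The proof is in Appendix A. The theorem assumes nothing about the scores of protected vertices, so two neighboring networks may lead to very different sets of examinations. The proof never has to compare these sets.

## 4 Worst-Case Evaluation

Three families of networks show where the guarantee ends. None is needed for the proof of Theorem 1.

**Less noise.** The condition $b\ge 2\Delta/\varepsilon$ cannot be weakened, even for $f=\mathsf{CN}$ and $k=2$. Take three pairwise nonadjacent targets $s,t,u$, and $L\ge1$ protected vertices adjacent to $s$ and $u$. One further protected vertex is adjacent to $s,t$ in $G$ and to $s,u$ in $G'$. The statistics of $(t,u)$ are $(1,L)$ on $G$ and $(0,L+1)$ on $G'$, and $\Delta=1$.

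The difference of two independent $\mathrm{Lap}(b)$ variables exceeds $x\ge0$ with probability $\frac14(2+x/b)e^{-x/b}$. Hence
$$\frac{\Pr_G[\text{output }(s,t)]}{\Pr_{G'}[\text{output }(s,t)]}=e^{2/b}\,\frac{2b+L-1}{2b+L+1}.$$
If $0<b<2/\varepsilon$, this exceeds $e^\varepsilon$ for large $L$. In particular, the theorem is false at the scale $b=\Delta/\varepsilon$. For $b=\varepsilon=1$, the choice $L=1$ already gives the ratio $e^2/2>e$.

**Halting early.** The *impact cardinality* $\mathrm{IC}$ is the maximum, over $G\sim G'$ and $S\subseteq\mathcal T$, of the number of vertices $v$ with $f(G,v,S)\ne f(G',v,S)$. The halting variant in [10] takes $b=4\Delta/\varepsilon$ and a threshold $K$. Each search for a new component draws $\nu\sim\mathrm{Lap}(2\,\mathrm{IC}/\varepsilon)$, and gives up once its number of unsuccessful examinations exceeds $K+\nu$. Lemma 8 and Theorem 2 of [10] assert that such a search still costs only $\varepsilon$.

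Take $k=2$, $\mathcal T=\{s,t_1,\dots,t_r\}$ and $|\mathcal P|=2K$. Let $G$ have no edges, and let $G'$ have a single edge $pq$ between protected vertices. Let $f$ equal $1$ at $t_1,\dots,t_r$ when $pq$ is present, and $0$ in all other cases. Then $\Delta=1$ and $\mathrm{IC}=r$.

Let $x$ be the highest noisy score of a target, and let $B$ count the protected vertices that score above $x$. The output is $(s)$ exactly when $B>K+\nu$. The laws of $x$ and $\nu$ do not depend on $K$. Given both, $B$ is binomial with $2K$ trials and success probability $\Pr[\mathrm{Lap}(b)>x]$. By the law of large numbers and dominated convergence, as $K\to\infty$,
$$\Pr[\text{output }(s)]\longrightarrow\Pr[x<0]=\begin{cases}2^{-r}&\text{on }G,\\ 2^{-r}e^{-r\varepsilon/4}&\text{on }G'.\end{cases}$$
The asserted guarantee therefore fails for $r\ge5$. Since $r$ is arbitrary, no constant factor repairs it.

**Many components.** Theorem 2 of [10] also asserts $\big(2\varepsilon\sqrt{2m\ln(1/\delta)},\delta\big)$-protected privacy for all $m=k-1$ and $0<\delta<1$. Fix $\varepsilon$, $\delta$ and $b>0$. Take isolated targets $s,t_1,u_1,\dots,t_m,u_m$, and again let $G$ have no edges and $G'$ only the edge $pq$. When $|S|=j$, let $f$ equal $L$ at $t_j$ and $u_j$ and $0$ elsewhere, with an extra $1$ at $t_j$ if $pq$ is present. Then $\Delta=1$.

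As $L\to\infty$, the $m$ searches become independent choices between $t_j$ and $u_j$. (If there is a halting threshold, let it tend to infinity too.) Each search picks $t_j$ with probability $\frac12$ on $G$, and with a probability $\beta>\frac12$, depending only on $b$, on $G'$.

Consider the event that at least $(\frac12+\beta)m/2$ of the $t_j$ are output. By Hoeffding's inequality [8], its limiting probability is at most $e^{-cm}$ on $G$ and at least $1-e^{-cm}$ on $G'$, where $c=(\beta-\frac12)^2/2$. The asserted guarantee would give $1-e^{-cm}\le e^{O(\sqrt m)-cm}+\delta$, which is false for large $m$.

## References

[1] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu and P.-Y. Strub. Proving differential privacy via probabilistic couplings. *LICS*, 2016. arXiv:1601.05047.

[2] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

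[3] Z. Ding, Y. Wang, G. Wang, D. Zhang and D. Kifer. Detecting violations of differential privacy. *CCS*, 2018. arXiv:1805.10277.

[4] Z. Ding, Y. Wang, D. Zhang and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.

[5] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[6] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4):211–407, 2014.

[7] C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

[9] J. Hsu. *Probabilistic Couplings for Probabilistic Reasoning*. PhD thesis, 2017. arXiv:1710.09951.

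[10] M. Kearns, A. Roth, Z. S. Wu and G. Yaroslavtsev. Privacy for the protected (only). arXiv:1506.00242, 2015. Journal version: Private algorithms for the protected in social network search, *PNAS* 113(4), 2016.

[11] T. Steinke. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.

[12] Y. Wang, Z. Ding, G. Wang, D. Kifer and D. Zhang. Proving differential privacy with shadow execution. *PLDI*, 2019. arXiv:1903.12254.

[13] D. Zhang and D. Kifer. LightDP: towards automating differential privacy proofs. *POPL*, 2017.

# Technical Appendix

## A The Full Algorithm: Proof of Theorem 1

Fix $G\sim G'$. Both networks induce the same graph $H$ on $\mathcal T$. Let $m+1$ be the smaller of $k$ and the number of components of $H$.

**The output.** A target is unexamined exactly when it lies outside $S$. Examining a protected vertex outputs nothing and changes no other candidate's priority. So in either stage, the next vertex output is the candidate *target* of highest priority.

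In statistic-first search, the candidate targets and their priorities depend only on $H$ and $S$. This stage therefore lists the component of its initial vertex, in the same order on $G$ and $G'$. The other stage finds a target whenever one remains. Thus the algorithm recovers $m+1$ components, and on both networks its output is the same function of the initial vertices $t_1,\dots,t_m$ that follow $s$.

If $b=0$, then $\Delta=0$ and both runs choose the same initial vertices. So assume $b>0$.

**The shift.** Fix targets $t_1,\dots,t_m$ such that $s,t_1,\dots,t_m$ lie in distinct components of $H$. Let $S_j$ be the union of the components of $s,t_1,\dots,t_{j-1}$. Draw the noise in advance, writing $z_{j,v}$ for the noise of vertex $v$ in round $j\le m$. The vector $z$ has density $\rho(z)\propto e^{-\|z\|_1/b}$. Apart from ties, which have probability zero, the run on $G$ chooses $t_1,\dots,t_m$ exactly when $z$ lies in
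$$A(G)=\Big\{z:\ f(G,t_j,S_j)+z_{j,t_j}>f(G,u,S_j)+z_{j,u}\ \text{ for all } j\le m,\ u\in\mathcal T\setminus(S_j\cup\{t_j\})\Big\}.$$

Let $h$ equal $2\Delta$ in the $m$ coordinates $(j,t_j)$ and $0$ elsewhere. Replacing $G$ by $G'$ moves each side of each inequality by at most $\Delta$. Adding $h$ to $z$ raises each left side by $2\Delta$ and leaves each right side unchanged. Hence
$$A(G)+h\subseteq A(G').$$
By the triangle inequality, $\rho(z)\le e^{\|h\|_1/b}\rho(z+h)$, and $\|h\|_1/b=2m\Delta/b\le(k-1)\varepsilon$. Therefore
$$\Pr[z\in A(G)]\le e^{(k-1)\varepsilon}\int_{A(G)}\rho(z+h)\,dz\le e^{(k-1)\varepsilon}\Pr[z\in A(G')].$$
Summing over the sequences $t_1,\dots,t_m$ whose output lies in a given set $O$ proves the theorem. $\square$

**Remark 1.** If the statistics of all targets move in the same direction from $G$ to $G'$, a shift of $\Delta$ suffices, as in the monotone case of [6]. This holds for $\mathsf{CN}$ when the protected vertex only gains edges or only loses them. For such pairs, the scale $b=\Delta/\varepsilon$ does give the bound $e^{(k-1)\varepsilon}$.

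## B Extensions

### B.1 Private Search with a Stopping Rule

Giving up is revealing because it says that *all* remaining targets scored low. We add one random margin that can absorb a rise in all their scores at once, much as the noisy threshold does in the sparse vector technique [6].

Assume $\Delta>0$, and keep the scales $b=4\Delta/\varepsilon$ and $\nu\sim\mathrm{Lap}(2\,\mathrm{IC}/\varepsilon)$ of [10]. Each search for a new component draws, independently, a fresh $\nu$, an exponential variable $\eta>0$ of mean $b$, and $z_v\sim\mathrm{Lap}(b)$ for every $v\notin S$. Put
$$\hat f(v)=f(G,v,S)+z_v,\qquad R(v)=\big|\{u\notin S\cup\{v\}:\ \hat f(u)>\hat f(v)-\eta\}\big|.$$
The candidates are now the unexamined vertices with $R(v)\le K+\nu$. They are examined in decreasing order of $\hat f$ until a target appears. If none appears, the algorithm halts.

The $i$th vertex examined has $R\ge i-1$. So a search makes at most $\max(0,K+\nu+1)$ examinations, as in [10]. It may give up sooner than the original rule, because of the margin and because $R$ also counts protected vertices examined earlier.

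**Theorem 2.** *With this stopping rule, $\mathsf{PTarget}$ satisfies $(k-1)\varepsilon$-protected differential privacy.*

*Proof.* As in Appendix A, the output is determined by the outcomes of at most $k-1$ searches, each a target or "halt". The rank $R(v)$ is nonincreasing in $\hat f(v)$. So, apart from ties, a search returns $t$ exactly when $t$ has the highest score in $\mathcal T\setminus S$ and $R(t)\le K+\nu$. It halts exactly when $R(t)>K+\nu$ for all $t\in\mathcal T\setminus S$. These conditions involve only $G$, $S$ and the noise of that search.

Fix a sequence of outcomes, which fixes $S$ in every search. On passing from $G$ to $G'$, translate the noise of each search as follows.

- *Outcome $t$.* Add $2\Delta$ to $z_t$ and $\mathrm{IC}$ to $\nu$. Then $t$ remains the highest-scoring target, and its score does not fall. At most $\mathrm{IC}$ other scores change, so $R(t)$ rises by at most $\mathrm{IC}$. The outcome is still $t$.
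- *Outcome "halt".* Add $\Delta$ to $\eta$ and subtract $\mathrm{IC}$ from $\nu$. For each remaining target $t$, the value $\hat f(t)-\eta$ does not rise. At most $\mathrm{IC}$ scores change, so $R(t)$ falls by at most $\mathrm{IC}$. The outcome is still "halt".

The density falls by a factor of at most $e^{\varepsilon/2+\varepsilon/2}$ in the first case and $e^{\varepsilon/4+\varepsilon/2}$ in the second. Integrate and sum as in Appendix A. $\square$

### B.2 Approximate Privacy

The last bound follows from the advanced composition argument of Dwork, Rothblum and Vadhan [7], in the sharper form found in [2, 11]. We include the argument for completeness. It uses Hoeffding's lemma [8]: if $|X|\le\varepsilon$, then $\mathbb E e^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2\varepsilon^2/2}$ for every real $\lambda$.

**Theorem 3.** *Let $m=k-1\ge1$ and $0<\delta<1$. The algorithms of Theorems 1 and 2 satisfy $(\varepsilon',\delta)$-protected differential privacy with*
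$$\varepsilon'=\tfrac12m\varepsilon^2+\varepsilon\sqrt{2m\ln(1/\delta)}.$$
*In particular, the bound $2\varepsilon\sqrt{2m\ln(1/\delta)}$ stated in [10] holds for them whenever $m\varepsilon^2\le8\ln(1/\delta)$.*

*Proof.* Pad the sequence of outcomes to length $m$ with "halt". Run the algorithm on $G$, and let $X_j$ be the logarithm of the ratio of the probabilities of the $j$th outcome on $G$ and on $G'$, given the earlier outcomes. Translating only the noise of round $j$, and then exchanging the roles of $G$ and $G'$, shows that these two conditional laws have the same support and that $|X_j|\le\varepsilon$.

Given the earlier outcomes, $e^{-X_j}$ has mean $1$. Hoeffding's lemma with $\lambda=-1$ therefore bounds the conditional mean of $X_j$ by $\varepsilon^2/2$. Applying the lemma round by round gives, for $\lambda>0$,
$$\mathbb E\,e^{\lambda\sum_jX_j}\le e^{m(\lambda+\lambda^2)\varepsilon^2/2}.$$
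Markov's inequality with $\lambda=\sqrt{2\ln(1/\delta)/(m\varepsilon^2)}$ yields $\Pr[\sum_jX_j>\varepsilon']\le\delta$. Every sequence of outcomes outside this event is at most $e^{\varepsilon'}$ times as likely on $G$ as on $G'$. Summing over sequences completes the proof. $\square$
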